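\documentclass[final]{siamart190516}
\newtheorem{remark}{Remark}[section]
\usepackage{amssymb,amsfonts}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Car}{\mathcal{C}}
\newcommand{\osc}{\operatorname{osc}}

\title{Sharp regularity conditions for the rediscretized multigrid V-cycle on surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rediscretized V-cycle for the Laplace--Beltrami equation assembles each coarse linear element matrix on a coarse triangulated surface. This work determines how much smoothness makes that cycle a uniform preconditioner. Let a closed $d$-dimensional hypersurface be parametrized over a polyhedron by a map whose gradient has modulus of continuity $\omega$ on each face, and let the meshes be its nondegenerate interpolants on uniformly refined grids. The condition number is bounded independently of the number of levels if $\sum_j\rho_j\,\omega(2^{-j})^2<\infty$, where $\rho_j=(1+\log j)/j$ for $d=2$ and $\rho_j=j^{-2/d}$ otherwise. One Gauss--Seidel or damped Jacobi step suffices, and the initial mesh need not be fine. For damped Jacobi smoothing the condition is sharp: if the series diverges, then for each fixed number of smoothing steps the class contains a surface with unbounded condition numbers. In particular, piecewise $C^1$ regularity is not enough when $d\geq2$. It is enough in every dimension if the coarse vertices are obtained by local averaging and the meshes remain uniformly nondegenerate.
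\end{abstract}

\begin{AMS}65N30, 65N55, 65F08\end{AMS}

\section{Introduction}
Multigrid is an optimal solver for many discretized elliptic equations, and its theory is most complete when the coarse bilinear forms are restrictions of the finest one \cite{Oswald1994,XuZikatanov2002}. Many implementations instead assemble the equation anew on each grid. The general theory of such rediscretized methods relies on elliptic regularity together with a large or growing number of smoothing steps \cite{BramblePasciakXu1991,DuanGaoTanZhang2007}, or on a perturbation argument in which the forms on consecutive levels differ by a power of the mesh size \cite{BrambleGoldsteinPasciak1994}. Some restriction is needed. For instance, a rediscretized cell-centred V-cycle can diverge for an interface problem \cite{Wong2026}.

For surface finite elements \cite{DziukElliott2013}, rediscretization is the natural choice, because each level has its own polyhedral surface. Multilevel methods on surfaces are studied in \cite{AksoyluKhodakovskySchroder2005,MaesKunothBultheel2007,KornhuberYserentant2008}. Bonito and Pasciak \cite{BonitoPasciak2012} proved uniform convergence of the rediscretized V-cycle on a smooth surface that is well resolved by the coarsest grid. Li \cite{Li2020} avoided both requirements by changing the algorithm. His auxiliary space preconditioner runs the whole cycle on a fixed reference polyhedron, and it needs only a bi-Lipschitz parametrization. These results leave open whether the rediscretized cycle is equally robust.

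In this work we show that it is not, and we find the threshold. Let $\Phi$ be a bi-Lipschitz map from a polyhedral hypersurface $\M_0\subset\mathbb{R}^{d+1}$ onto the surface, and suppose that $\nabla\Phi$ has modulus of continuity $\omega$ on each face of $\M_0$. The discrete surfaces are the nodal interpolants of $\Phi$ on uniform refinements of $\M_0$, and they are assumed to have no degenerate element. The relevant condition is
\begin{equation}\label{cond}
\sum_{j=1}^\infty\rho_j\,\omega(2^{-j})^2<\infty,\qquad
\rho_j:=\begin{cases}(1+\log j)/j,&d=2,\\ j^{-2/d},&d\neq2.\end{cases}
\end{equation}
Under \eqref{cond}, the V-cycle with any fixed number of Gauss--Seidel or damped Jacobi steps is a uniform preconditioner, with no smallness assumption on the initial mesh (Theorem \ref{thmsuff}). If \eqref{cond} fails, then for each fixed damped Jacobi smoother there is a surface in the class for which the condition numbers are unbounded (Theorem \ref{thmnec}). The threshold depends on the dimension as follows.
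\begin{center}
\begin{tabular}{|c|c|c|}
\hline
dimension & $\omega(t)$ for small $t$ & \eqref{cond} holds\\
\hline
$d=1$ & arbitrary & always\\
$d=2$ & $(\log\log(1/t))^{-\beta}$ & if and only if $\beta>1$\\
$d\geq3$ & $(\log(1/t))^{-\beta}$ & if and only if $\beta>1/2-1/d$\\
\hline
\end{tabular}
\end{center}
For comparison, adding up the perturbations level by level requires the Dini condition $\sum_j\omega(2^{-j})<\infty$. Parametrizations of low regularity are not artificial, since the closest point projection onto a $C^2$ surface is in general only $C^1$.

The failure is caused by aliasing. A narrow bump at a coarse vertex changes the surface very little, but it tilts all the coarse elements around that vertex. Accordingly, we prove that if the coarse surfaces are built from local averages of the finest one and are uniformly nondegenerate, then the V-cycle is a uniform preconditioner for every piecewise $C^1$ parametrization (Theorem \ref{thmavg}).

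Our analysis borrows several ideas. Measuring the perturbation of an elliptic coefficient by a Carleson measure is familiar from boundary value problems \cite{FeffermanKenigPipher1991}. Carleson estimates for the affine approximation of Lipschitz functions are due to Dorronsoro \cite{Dorronsoro1985} and Jones \cite{Jones1990}. Their failure in the maximum norm in higher dimensions goes back to an example of Fang and Jones (see \cite{DavidSemmes1991}), and our bumps are in the spirit of that example. The dependence on $d$ has the same origin as in the hierarchical basis method \cite{Yserentant1986}.

Section \ref{secabstract} describes the V-cycle for semi-definite operators. Section \ref{seclinear} introduces the discretization and proves a perturbation theorem. The two positive results are proved in Section \ref{secpre}, and the counterexample is constructed in Section \ref{secsharp}. Section \ref{secconclusion} discusses what remains open.

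\section{Abstract framework}\label{secabstract}
Let $V_0\subsetneq V_1\subsetneq\cdots$ be finite-dimensional spaces of functions that contain the constants. Let $A_j:V_j\to V_j'$ be symmetric and positive semi-definite, with kernel equal to the constants, and write
\[
a_j(v,w):=\langle A_jv,w\rangle,\quad a_j(v):=a_j(v,v),\quad V_j^\circ:=\{g\in V_j':\langle g,1\rangle=0\}.
\]
We do not assume that $a_j=a_{j-1}$ on $V_{j-1}$.

\subsection{Semi-definite V-cycle}
For a smoother $R_j:V_j'\to V_j$ with transpose $R_j^t$, let
\[
K_j:=I-R_jA_j,\qquad \bar R_j:=R_j+R_j^t-R_jA_jR_j^t .
\]
We assume that $\bar R_j$ is positive definite and set $\|w\|^2_{\bar R_j^{-1}}:=\langle\bar R_j^{-1}w,w\rangle$. Let $B_0:V_0^\circ\to V_0$ be a linear exact solver for $A_0$. For $j\geq1$, the operator $B_j:V_j^\circ\to V_j$ is given by Algorithm \ref{alg}.

\begin{algorithm}[H]
\caption{Symmetric V-cycle $B_j$}\label{alg}
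Input: $g\in V_j^\circ$.

$u_1=R_j^tg$;

$u_2=u_1+B_{j-1}\big((g-A_ju_1)|_{V_{j-1}}\big)$;

$u_3=u_2+R_j(g-A_ju_2)$;

Output: $B_jg:=u_3$.
\end{algorithm}

As in \cite{Li2020}, $B_jA_j$ is regarded as an operator on $V_j/\mathbb{R}$. Its extreme eigenvalues are denoted by $\lambda_j^{\min}$ and $\lambda_j^{\max}$. The ratio $\kappa(B_jA_j):=\lambda_j^{\max}/\lambda_j^{\min}$ controls the preconditioned conjugate gradient method. The two eigenvalues are the extrema of $a_j(u)/b_j(u)$ over nonconstant $u$, where
\[
b_j(u):=\sup_{g\in V_j^\circ}\big(2\langle g,u\rangle-\langle g,B_jg\rangle\big).
\]
Note that $b_0=a_0$.

\subsection{Auxiliary space identity}
The first formula below is an instance of the identity behind the fictitious space lemma, cf.~\cite{Nepomnyaschikh1992,Xu1996,XuZikatanov2002}.

\begin{lemma}\label{lemid}
For $0\leq k<J$ and $u\in V_J$,
\begin{equation}\label{identity}
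b_J(u)=\min\Big\{b_k(v_k)+\sum_{j=k+1}^J\|v_j-K_jv_{j-1}\|^2_{\bar R_j^{-1}}:\ v_j\in V_j,\ v_J=u\Big\}.
\end{equation}
For $j\geq1$ we have $\lambda_j^{\min}\leq1$ and
\begin{equation}\label{onestep}
a_j(K_jv+w)\leq a_j(v)+\|w\|^2_{\bar R_j^{-1}},\quad\forall v,w\in V_j.
\end{equation}
\end{lemma}
\begin{proof}
For $g\in V_j^\circ$, the functional $\tilde g:=(g\circ K_j)|_{V_{j-1}}$ lies in $V_{j-1}^\circ$ because $K_j1=1$. Algorithm \ref{alg} gives
\begin{align*}
\langle g,B_jg\rangle&=\langle g,\bar R_jg\rangle+\langle\tilde g,B_{j-1}\tilde g\rangle\\
&=\sup_{v\in V_{j-1},\,w\in V_j}\big(2\langle g,K_jv+w\rangle-b_{j-1}(v)-\|w\|^2_{\bar R_j^{-1}}\big).
\end{align*}
Hence the quadratic forms $b_j(u)$ and $\min_v\big(b_{j-1}(v)+\|u-K_jv\|^2_{\bar R_j^{-1}}\big)$ on $V_j/\mathbb{R}$ have the same Legendre transform. They are therefore equal, and \eqref{identity} follows by induction.

Let $K_j^*:=I-R_j^tA_j$. For $z\in V_j$,
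\begin{gather*}
a_j(K_jv+w,z)=a_j(v,K_j^*z)+\langle A_jz,w\rangle,\\
a_j(K_j^*z)+\langle A_jz,\bar R_jA_jz\rangle=a_j(z).
\end{gather*}
The Cauchy--Schwarz inequality then yields \eqref{onestep}.

Finally, some $g\neq0$ in $V_j'$ vanishes on the proper subspace $K_jV_{j-1}$. It annihilates constants, so $g=A_jz$ for some $z$. Since $\tilde g=0$, we have $\langle g,B_jg\rangle=\langle g,\bar R_jg\rangle\leq a_j(z)$. Thus $b_j(z)\geq a_j(z)$.
\end{proof}

\section{Laplace--Beltrami equation and linear nodal elements}\label{seclinear}
We consider $-\Delta_\M u=f$ on a closed connected Lipschitz hypersurface $\M\subset\mathbb{R}^{d+1}$, where $f$ has mean zero.

\subsection{Linear nodal element discretization}
Let $\M_0$ be a closed connected polyhedral Lipschitz hypersurface with a conforming simplicial mesh $\T_0$. Let $\T_j$ be its $j$th uniform (Freudenthal) refinement \cite{Bey2000}, and let $h_j:=2^{-j}$. By $V_j$ we denote the continuous piecewise linear functions on $\T_j$, and by $I_j$ the nodal interpolant onto $V_j$. The symbols $\nabla$, $(\cdot,\cdot)$, $\|\cdot\|$ stand for the tangential gradient, the $L^2$ inner product and the $L^2$ norm on $\M_0$. We set
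\[
|v|_1:=\|\nabla v\|,\qquad\|v\|_j:=h_j^{-1}\|v\|,
\]
and $\|\cdot\|_{j'}$ is the norm on $V_j'$ dual to $\|\cdot\|_j$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. We write $\omega_j:=\omega(h_j)$. The discrete surfaces are $\M_j:=\Phi_j(\M_0)$, where $\Phi_j:=I_j\Phi$ except in Subsection \ref{subsecavg}. We assume the following for some $L\geq1$.
\begin{itemize}
\item[\textbf{A1.}] The map $\Phi:\M_0\to\M$ is bi-Lipschitz. On each simplex of $\T_0$ it is $C^1$ and satisfies $|\nabla\Phi(x)-\nabla\Phi(y)|\leq L\,\omega(|x-y|)$.
\item[\textbf{A2.}] For every $j$, the $d$ singular values of $\nabla\Phi_j$ lie in $[L^{-1},L]$.
\end{itemize}
Every bi-Lipschitz map that is $C^1$ on each closed simplex of $\T_0$ satisfies \textbf{A1} for some $\omega$ and $L$. By \textbf{A1},
\begin{equation}\label{interp}
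\|\nabla(\Phi-I_j\Phi)\|_\infty\leq C\omega_j .
\end{equation}
For the interpolants, \textbf{A2} therefore holds with some $L$ as soon as no element of any $\M_j$ is degenerate.

The surface finite element form on $\M_j$, pulled back to $\M_0$, is
\begin{equation}\label{forms}
a_j(v,w)=(G_j\nabla v,\nabla w),\quad G_j:=\sqrt{\det g_j}\;g_j^{-1},\quad g_j:=(\nabla\Phi_j)^\top\nabla\Phi_j .
\end{equation}
Thus $A_j$ is represented by the usual stiffness matrix on $\M_j$. By \textbf{A2}, the tensor $G_j$ is uniformly elliptic and is a Lipschitz function of $\nabla\Phi_j$.

The smoother $R_j$ consists of a fixed number $m\geq1$ of steps of one of the following methods:
\begin{itemize}
\item Gauss--Seidel, in any ordering of the vertices;
\item Jacobi, with a fixed damping factor $0<\theta<2/(d+1)$.
\end{itemize}
From now on, $X\lesssim Y$ means $X\leq CY$ with $C$ depending only on $\M_0$, $\T_0$, $L$, $m$ and $\theta$. We write $X\approx Y$ if $X\lesssim Y\lesssim X$.

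\begin{lemma}\label{lemsmoother}
We have $\|R_jg\|_j\lesssim\|g\|_{j'}$ and $\|w\|_{\bar R_j^{-1}}\approx\|w\|_j$. Moreover, there are constants $c,C\approx1$ such that, for $v,w\in V_j$ and $v^+:=K_jv+w$,
\begin{equation}\label{dissipation}
a_j(v^+)-a_j(v)\leq-c\|v^+-v\|_j^2+C\|w\|_j^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $D$ be the diagonal of $A_j$. Then $\langle Dv,v\rangle\approx\|v\|_j^2$ and $A_j\leq(d+1)D$. One smoothing step is $M^{-1}$, where $M$ is $D/\theta$ or a triangular part of $A_j$. In both cases $\|Mv\|_{j'}\lesssim\|v\|_j$ and $M+M^t-A_j\approx D$. Hence $M^{-1}$, and therefore $R_j$, is bounded from $\|\cdot\|_{j'}$ to $\|\cdot\|_j$. In matrix notation, with $E:=I-M^{-1}A_j$,
\[
\bar R_j=\sum_{i=0}^{m-1}E^iM^{-1}(M+M^t-A_j)M^{-t}(E^i)^t .
\]
It follows that $\langle g,\bar R_jg\rangle\approx\|g\|_{j'}^2$. Exchanging $M$ and $M^t$ gives the same for $\tilde R_j:=R_j+R_j^t-R_j^tA_jR_j$. For $r:=A_jv$ we have $v^+-v=w-R_jr$ and
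\[
a_j(v^+)-a_j(v)=-\langle r,\tilde R_jr\rangle+2\langle r,w\rangle-2a_j(R_jr,w)+a_j(w).
\]
Young's inequality now gives \eqref{dissipation}.
\end{proof}

\subsection{Multilevel estimates}
Let $Q_j:L^2(\M_0)\to V_j$ be the elementwise $L^2$ projection onto linear polynomials, followed by averaging of the values at each vertex. It is a local projection onto $V_j$. Scaling gives
\begin{equation}\label{Qstable}
|Q_ju|_1\lesssim|u|_1,\qquad\|\nabla Q_ju\|_\infty+h_j^{-1}\|u-Q_ju\|_\infty\lesssim\|\nabla u\|_\infty .
\end{equation}
We also have
\begin{equation}\label{besov}
\sum_{j\geq0}\|u-Q_ju\|_j^2\lesssim|u|_1^2,\quad\forall u\in H^1(\M_0).
\end{equation}
Indeed, the union $U$ of two simplices of $\T_0$ with a common facet is a piecewise affine image of a convex polytope. The Euclidean estimate
\[
\sum_j4^j\operatorname{dist}_{L^2(U)}(u,V_j)^2\lesssim\|\nabla u\|_U^2
\]
of \cite{BornemannYserentant1993,Oswald1994} therefore holds on $U$. Comparing the elementwise projections along chains of elements around a vertex shows that $\|u-Q_ju\|^2\lesssim\sum\operatorname{dist}_{L^2(\tau\cup\tau')}(u,V_j)^2$. Here the sum runs over the pairs $\tau,\tau'\in\T_j$ with a common facet. Each pair lies in some $U$, and \eqref{besov} follows.

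Let $\Sigma_j$ be the union of the boundaries of the elements of $\T_j$. Let $\chi_j$ be the indicator function of the union of the elements of $\T_j$ that touch $\Sigma_0$. Consider a vector or tensor field $F$ that is constant on each element of $\T_j$. We define the piecewise constant function $\osc_jF$ by
\[
(\osc_jF)|_\tau:=\max\big|F|_{\tau'}-F|_{\tau''}\big|,\quad\tau\in\T_j .
\]
The maximum runs over the $\tau',\tau''\in\T_j$ for which $\tau,\tau',\tau''$ have a common vertex outside $\Sigma_0$, and it is zero if there are none. Such elements lie in one simplex of $\T_0$.

For a tangential vector field $F$, define $\D_jF\in V_j'$ by $\langle\D_jF,\phi\rangle:=(F,\nabla\phi)$. The gradient of the hat function at a vertex outside $\Sigma_0$ has integral zero. Hence $\|\D_jF\|_{j'}\lesssim\|\osc_jF\|+\|\chi_jF\|$. For a tensor field $H$ that is piecewise constant on $\T_j$, the product rule gives
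\begin{equation}\label{product}
\|\D_j(HF)\|_{j'}\lesssim\big\||F|\osc_jH\big\|+\|H\|_\infty\big(\|\osc_jF\|+\|\chi_jF\|\big).
\end{equation}
For $i\leq j$, the elements of $\T_j$ that touch $\Sigma_i$ fill a fraction $\lesssim2^{i-j}$ of each element of $\T_i$. Therefore
\begin{equation}\label{strip}
\|\osc_j\nabla z\|+\|\chi_j\nabla z\|\lesssim2^{(i-j)/2}|z|_1,\quad\forall z\in V_i .
\end{equation}

For an interval $\I$ of levels, the Carleson constant of functions $(\alpha_j)_{j\in\I}$ is
\[
\Car_\I(\alpha_j):=\sup_{i\geq0}\ \sup_{\tau\in\T_i}\frac1{|\tau|}\sum_{j\in\I,\ j\geq i}\int_\tau\alpha_j^2 .
\]
It is subadditive when $\I$ is split into subintervals. For tensor fields $H_j$ that are piecewise constant on $\T_j$, we set
\[
[H]_\I^2:=\sup_{j\in\I}\|H_j\|_\infty^2+\Car_\I(\osc_jH_j).
\]
For a sequence $v=(v_j)_{j=k}^n$ with $v_j\in V_j$, let
\[
S(v)^2:=|v_k|_1^2+\sum_{j=k+1}^n\|v_j-v_{j-1}\|_j^2 .
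\]

\begin{lemma}\label{lemkey}
For every such sequence,
\begin{align}
\big\|\max_j|\nabla v_j|\big\|^2+\sum_{j=k}^n\|\osc_j\nabla v_j\|^2&\lesssim S(v)^2,\label{maximal}\\
\sum_{j=k+1}^n\|\D_j(H_j\nabla v_{j-1})\|_{j'}^2&\lesssim[H]_{[k,n]}^2\,S(v)^2.\label{para}
\end{align}
\end{lemma}
\begin{proof}
Let $\delta_k:=v_k$ and $\delta_j:=v_j-v_{j-1}$ for $j>k$. Let $E_j$ take mean values on the elements of $\T_j$. For $i>j\geq k$, the divergence theorem and the inverse trace inequality give
\[
\|E_j\nabla\delta_i\|^2\lesssim h_j^{-1}\sum_{\tau\in\T_j}\|\delta_i\|^2_{\partial\tau}\lesssim2^{j-i}\|\delta_i\|_i^2 .
\]
Since $(\nabla\delta_j,\nabla\delta_i)=(\nabla\delta_j,E_j\nabla\delta_i)$, we obtain $|v_n|_1\lesssim S(v)$. Now write
\[
\nabla v_j=E_j\nabla v_n-\sum_{i>j}E_j\nabla\delta_i .
\]
The maximum over $j$ of the first term is controlled by Doob's inequality. The squared norms of the second terms have sum $\lesssim S(v)^2$, by Young's convolution inequality. This bounds the first term in \eqref{maximal}. Applying \eqref{strip} to each $\delta_i$ bounds the second term, and it also gives
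\begin{equation}\label{oscsum}
\sum_{j>k}\big(\|\osc_j\nabla v_{j-1}\|^2+\|\chi_j\nabla v_{j-1}\|^2\big)\lesssim S(v)^2 .
\end{equation}

The rest is the usual Carleson embedding argument. Fix $t>0$, and consider the elements $\tau\in\T_j$, $k<j\leq n$, on which $|\nabla v_{j-1}|^2>t$. The maximal ones have disjoint interiors and lie in $\{\max_j|\nabla v_j|^2>t\}$. Hence
\[
\sum_{j>k}\int_{\{|\nabla v_{j-1}|^2>t\}}(\osc_jH_j)^2\leq\Car_{[k,n]}(\osc_jH_j)\,\big|\{\max_j|\nabla v_j|^2>t\}\big| .
\]
Integrating in $t$ and using \eqref{maximal}, \eqref{product} and \eqref{oscsum} proves \eqref{para}.
\end{proof}

\subsection{Perturbation of the coefficient}
The next theorem uses only that the $G_j$ are symmetric, uniformly elliptic, and piecewise constant on $\T_j$.

\begin{theorem}\label{thmpert}
For every $J$,
\begin{equation}\label{lower}
1/\lambda_J^{\min}\lesssim[G]_{[0,J]}^2 .
\end{equation}
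Furthermore, there are constants $\varepsilon_0,C\approx1$ with the following property. Let $G_*$ be a symmetric tensor field that is piecewise constant on $\T_k$, let $H_j:=G_j-G_*$, and assume $\varepsilon:=[H]_{[k,n]}\leq\varepsilon_0$. Then every sequence $v_j=K_jv_{j-1}+w_j$ with $v_k\in V_k$ and $w_j\in V_j$, $k<j\leq n$, satisfies
\begin{equation}\label{stability}
S(v)^2\lesssim|v_k|_1^2+\sum_{j=k+1}^n\|w_j\|_j^2 ,
\end{equation}
and
\begin{equation}\label{upper}
\lambda_n^{\max}\leq(1+C\varepsilon)\max\{1,\lambda_k^{\max}\}.
\end{equation}
\end{theorem}
\begin{proof}
For $u\in V_J$, take $v_j:=Q_ju$ in \eqref{identity} with $k=0$. Then $S(v)\lesssim|u|_1$ by \eqref{Qstable} and \eqref{besov}, and
\[
v_j-K_jv_{j-1}=(v_j-v_{j-1})+R_j\D_j(G_j\nabla v_{j-1}).
\]
Lemma \ref{lemsmoother} and \eqref{para} give $b_J(u)\lesssim[G]^2_{[0,J]}|u|_1^2$. This proves \eqref{lower}.

For the second part, let $a_*(v):=(G_*\nabla v,\nabla v)$ and $\delta_j:=v_j-v_{j-1}$. If $\varepsilon_0$ is small, then $a_*(v)\approx|v|_1^2$. We have
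\begin{equation}\label{telescope}
a_*(v_j)-a_*(v_{j-1})=a_j(v_j)-a_j(v_{j-1})-e_j,
\end{equation}
where
\[
e_j:=2\langle\D_j(H_j\nabla v_{j-1}),\delta_j\rangle+(H_j\nabla\delta_j,\nabla\delta_j).
\]
By \eqref{para} and the inverse inequality, $\sum_j|e_j|\lesssim\varepsilon S(v)^2$. Summing \eqref{telescope} and using \eqref{dissipation}, we obtain
\[
S(v)^2\lesssim|v_k|_1^2+\sum_j\|w_j\|_j^2+\varepsilon S(v)^2 .
\]
The last term is absorbed if $\varepsilon_0$ is small, and \eqref{stability} follows.

Now sum \eqref{telescope} again, this time using \eqref{onestep}. Replacing $a_*$ by $a_k$ and $a_n$ at the two ends costs $O(\varepsilon)S(v)^2$. By \eqref{stability},
\[
a_n(v_n)\leq(1+C\varepsilon)\Big(a_k(v_k)+\sum_{j=k+1}^n\|w_j\|^2_{\bar R_j^{-1}}\Big).
\]
Applying this to a minimizer in \eqref{identity} gives \eqref{upper}.
\end{proof}

Without any smallness assumption, \eqref{identity}, \eqref{onestep} and the bound $a_j\lesssim a_{j-1}$ on $V_{j-1}$ give
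\begin{equation}\label{crude}
\lambda_j^{\max}\leq C^j,\qquad C\lesssim1 .
\end{equation}

\section{Uniform preconditioners}\label{secpre}
To apply Theorem \ref{thmpert}, we have to estimate the Carleson constant of $\osc_j\nabla\Phi_j$. Let $W(N):=\sum_{j=1}^N\rho_j$. Since $\rho_j$ decreases, $W$ is subadditive. For $N\geq1$,
\[
W(N)\approx\begin{cases}1,&d=1,\\(1+\log N)^2,&d=2,\\N^{1-2/d},&d\geq3.\end{cases}
\]

\begin{lemma}\label{lemalias}
Let $f$ be Lipschitz on $\M_0$, and let $\I$ consist of $N\geq1$ consecutive levels. Then
\[
\Car_\I(\osc_j\nabla Q_jf)\lesssim\|\nabla f\|_\infty^2,\qquad
\Car_\I(\osc_j\nabla I_jf)\lesssim W(N)\|\nabla f\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Assume $\|\nabla f\|_\infty=1$. It suffices to consider $\tau\in\T_i$ with $i\in\I$, and to sum over $i\leq j<i+N$. On $\tau$, the integrands depend only on the restriction of $f$ to two layers of elements of $\T_i$ around $\tau$, and they do not change when a constant is added to $f$. We subtract a constant and multiply by a cutoff function in $V_i$. We may then assume that $f$ is supported in three such layers and $\|\nabla f\|_\infty\lesssim1$. In particular, $|f|_1^2\lesssim|\tau|$.

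The first estimate now follows from \eqref{maximal} with $v_j=Q_jf$, together with \eqref{Qstable} and \eqref{besov}. With $v_j=I_jf$, \eqref{maximal} gives
\[
\sum_j\|\osc_j\nabla I_jf\|^2\lesssim|\tau|+\sum_j\|f-I_jf\|_j^2 .
\]
Let $n\geq1$ and $z_l:=(Q_l-Q_{l-1})f$. Then
\[
f-I_jf=(f-Q_jf)-\sum_{s=1}^nI_jz_{j+s}-I_j(f-Q_{j+n}f).
\]
The last term is $O(h_{j+n})$ and is supported in a set of measure $\lesssim|\tau|$. Comparing nodal values gives $\|I_jz_{j+s}\|_j\lesssim2^{s(d/2-1)}\|z_{j+s}\|_{j+s}$. By \eqref{besov} and the triangle inequality in $\ell^2$,
\[
\sum_j\|f-I_jf\|_j^2\lesssim\Big(1+\Big(\sum_{s=1}^n2^{s(d/2-1)}\Big)^2+N4^{-n}\Big)|\tau| .
\]
The choice $2^{nd}\approx N$ bounds the right side by a multiple of $W(N)|\tau|$.
\end{proof}

We group the levels according to the size of the modulus:
\[
\I_\nu:=\{j\geq1:\ 2^{-\nu-1}<\omega_j\leq2^{-\nu}\},\qquad N_\nu:=\#\I_\nu,\qquad\nu\geq0 .
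\]
These are consecutive finite intervals. Concavity gives $\omega_{j+1}\geq\omega_j/2$, so $N_\nu\geq1$ for $\nu\geq1$.

\begin{lemma}\label{lemseries}
Condition \eqref{cond} holds if and only if $\sum_\nu4^{-\nu}W(N_\nu)<\infty$.
\end{lemma}
\begin{proof}
Let $T_\nu:=N_0+\dots+N_\nu$. Since $\omega_j^2\approx\sum_{\nu:\,T_\nu\geq j}4^{-\nu}$, we have $\sum_j\rho_j\omega_j^2\approx\sum_\nu4^{-\nu}W(T_\nu)$. It remains to use $W(N_\nu)\leq W(T_\nu)\leq\sum_{\mu\leq\nu}W(N_\mu)$.
\end{proof}

\subsection{Coarse surfaces by interpolation}
We can now prove the first main result.

\begin{theorem}\label{thmsuff}
Assume \textbf{A1} and \textbf{A2} with $\Phi_j=I_j\Phi$.
\begin{itemize}
\item[(i)] If \eqref{cond} holds, then $\kappa(B_JA_J)\leq C_\omega$ for all $J$. The constant depends only on $\omega$, $\M_0$, $\T_0$, $L$, $m$ and $\theta$.
\item[(ii)] If \eqref{cond} holds and the exact solve is performed on a sufficiently fine fixed level, then the V-cycle iteration is a contraction in the energy seminorm, uniformly in $J$.
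\item[(iii)] For every modulus and every $\eta>0$, $\kappa(B_JA_J)=O(h_J^{-\eta})$ as $J\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $j\geq l$. By \textbf{A1} and \eqref{interp}, $\osc_j\nabla I_l\Phi\lesssim\omega_l$. This function vanishes on the elements of $\T_j$ that do not touch $\Sigma_l$. Summing a geometric series, we obtain
\begin{equation}\label{frozen}
\Car_{[l,\infty)}(\osc_j\nabla I_l\Phi)\lesssim\omega_l^2 .
\end{equation}
Next, $\Phi_j=I_l\Phi+I_j(\Phi-I_l\Phi)$. Lemma \ref{lemalias} and \eqref{interp} therefore give
\begin{equation}\label{block}
\Car_{[l,l+N)}(\osc_j\nabla\Phi_j)\lesssim\omega_l^2\,W(N).
\end{equation}

For $k\geq1$, take $G_*:=G_k$ and $H_j:=G_j-G_k$. For $j\geq k$,
\[
\|H_j\|_\infty\lesssim\omega_k,\qquad\osc_jH_j\lesssim\osc_j\nabla\Phi_j+\osc_j\nabla\Phi_k .
\]
We apply \eqref{block} to each $\I_\nu$ and use \eqref{frozen} with $l=k$. The result is
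\[
[H]^2_{[k,\infty)}\lesssim\omega_k^2+\sum_{\nu:\ \I_\nu\cap[k,\infty)\neq\emptyset}4^{-\nu}W(N_\nu).
\]
In the same way, $[G]_{[0,\infty)}^2\lesssim1+\sum_\nu4^{-\nu}W(N_\nu)$.

Assume \eqref{cond}. By Lemma \ref{lemseries}, $[G]_{[0,\infty)}$ is finite and $[H]_{[k,\infty)}\to0$ as $k\to\infty$. Fix $k$ so large that Theorem \ref{thmpert} applies with $1+C\varepsilon\leq3/2$. Then \eqref{upper} and \eqref{crude} bound $\lambda_J^{\max}$, and \eqref{lower} bounds $1/\lambda_J^{\min}$. This proves (i).

If the exact solve is on level $k$, then $b_k=a_k$ and $\lambda_J^{\max}\leq3/2$. The proof of \eqref{lower}, started on level $k$, is unchanged. This proves (ii).

For (iii), fix $N$. By \eqref{frozen} and \eqref{block}, $[G-G_k]^2_{[k,k+N]}\lesssim\omega_k^2W(N+1)$, which tends to zero as $k\to\infty$. Repeated use of \eqref{upper} gives $\lambda_J^{\max}=O(2^{J/N})$. Also $1/\lambda_J^{\min}\lesssim1+J$ by \eqref{lower}. Since $N$ is arbitrary, (iii) follows.
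\end{proof}

\subsection{Coarse surfaces by averaging}\label{subsecavg}
The factor $W(N)$ in Lemma \ref{lemalias} comes from point evaluation. We can remove it without changing the problem to be solved. Keep the finest surface $\Phi_J=I_J\Phi$, and assemble the coarse operators \eqref{forms} with
\begin{equation}\label{averaged}
\Phi_j:=Q_j\Phi_J,\quad0\leq j\leq J .
\end{equation}
The coarse vertices are now computed locally from the finest mesh, and they need not lie on $\M$.

\begin{theorem}\label{thmavg}
Assume \textbf{A1} with an arbitrary modulus $\omega$, and assume that the maps \eqref{averaged} satisfy \textbf{A2} with $L$ independent of $J$. Then $\kappa(B_JA_J)\leq C_\omega$ for all $J$.
\end{theorem}
\begin{proof}
Lemma \ref{lemalias} gives $[G]_{[0,J]}\lesssim1$, so $\lambda_J^{\min}\gtrsim1$. For $k\leq j\leq J$ we have
\[
\Phi_j=I_k\Phi+Q_jf,\qquad f:=I_J\Phi-I_k\Phi,\qquad\|\nabla f\|_\infty\lesssim\omega_k .
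\]
By \eqref{Qstable}, $\|\nabla(\Phi_j-\Phi)\|_\infty\lesssim\omega_k$. In particular, \eqref{frozen} with $l=k$ holds for $\Phi_k$ as well as for $I_k\Phi$. The first estimate of Lemma \ref{lemalias} then yields $[G-G_k]_{[k,J]}\lesssim\omega_k$. We can thus choose $k$, independently of $J$, so that \eqref{upper} applies. The levels up to $k$ are covered by \eqref{crude}.
\end{proof}

\section{Sharpness of the regularity condition}\label{secsharp}
In this section $\M_0$ is the boundary of the cube $[0,1]^{d+1}$. On each facet, $\T_j$ is the Kuhn triangulation of the grid of width $h_j$. We identify the facet $\Omega:=(0,1)^d\times\{0\}$ with $(0,1)^d$. For a function $f$ on $\M_0$ that vanishes outside $\Omega$, let
\begin{equation}\label{graph}
\Phi(x):=x+f(x)\,\mathbf{e},\qquad\mathbf{e}:=e_1+e_{d+1}.
\end{equation}
Then $\Phi(\Omega)$ is a graph over the hyperplane $\mathbf{e}^\perp$, and its meshes are lifts of uniform meshes in that hyperplane. If $\|\nabla f\|_\infty$ is small, then $\Phi$ is bi-Lipschitz and \textbf{A2} holds with $L=2$. The implied constants in this section depend only on $d$, $m$ and $\theta$.

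\begin{theorem}\label{thmnec}
Let $\omega$ be a modulus for which \eqref{cond} fails, so that $d\geq2$. Let the smoother consist of $m\geq1$ Jacobi steps with $0<\theta<2/(d+1)$. Then there is a map of the form \eqref{graph} that satisfies \textbf{A1} and \textbf{A2} with $\Phi_j=I_j\Phi$, and for which
\[
\sup_J\kappa(B_JA_J)=\infty .
\]
\end{theorem}

By \eqref{identity}, it is enough to make the sequence $u_j=K_ju_{j-1}$ unbounded in $H^1$. We do so by adding groups of narrow bumps to $f$, each of which increases the energy by a fixed factor.

A superscript $0$ marks the operators for $f=0$. For $g\in C_c^\infty(\Omega)$, define
\begin{equation}\label{response}
y_0:=0,\qquad y_j:=K_j^0y_{j-1}+R_j^0A_j^0I_jg,\qquad\Y g:=\lim_{j\to\infty}y_j .
\end{equation}
Since $\sum_j\|A_j^0I_jg\|^2_{j'}<\infty$, the estimate \eqref{stability} with $H=0$ shows that $S(y)<\infty$. By \eqref{maximal}, every sequence with finite $S$ converges in $H^1$. Thus $\Y$ is a well-defined linear operator. It will describe the first order effect of a bump.

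\subsection{A single bump}
Fix a smooth function $\vartheta$ on $\mathbb{R}^d$, supported in $\{|x|\leq1/2\}$, with $\vartheta(0)>0$ and $|\nabla\vartheta|\leq1$. For an integer $n\geq1$, let
\[
n':=0,\quad E_n:=n4^{-n}\quad\text{if }d=2,\qquad\qquad n':=n,\quad E_n:=2^{-nd}\quad\text{if }d\geq3,
\]
and define
\[
\zeta(x):=2^{-n}\sum_{i=n'}^n\vartheta(2^ix).
\]
Let $\gamma(r):=\min\{2,2^{-n}/r\}$ for $r\leq2^{-n'-1}$, and $\gamma(r):=0$ otherwise. Then
\begin{equation}\label{bump}
|\nabla\zeta(x)|\leq\gamma(|x|),\qquad\int_{\mathbb{R}^d}\gamma(|x|)^2dx\lesssim E_n,\qquad\|\nabla^2\zeta\|_\infty\lesssim2^n .
\end{equation}
For the centre $x$ of a dyadic cube of side $2h_j$, let $\zeta_{j,x}:=h_j\zeta((\cdot-x)/h_j)$. This function is supported in the interior of the cube, so $I_l\zeta_{j,x}=0$ for $l<j$.

The operator $K_l^0$ enlarges supports by at most $mh_l$. Hence there is a constant $C_*\geq3\sqrt d$, depending only on $m$ and $d$, with the following property. If $\operatorname{dist}(x,\partial\Omega)\geq C_*h_j$, then the recursion \eqref{response} for $\zeta_{j,x}$ involves only interior vertices of $\Omega$.

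\begin{lemma}\label{lembump}
There is $n_0$, depending only on $d$, $m$, $\theta$, such that for $n\geq n_0$ and $\operatorname{dist}(x,\partial\Omega)\geq C_*h_j$,
\[
\|\partial_1\Y\zeta_{j,x}\|_\Omega^2\gtrsim h_j^d\,E_n\,W(2^{nd}).
\]
\end{lemma}
\begin{proof}
After a translation and a dilation, we may work on the grids $2^{-l}\mathbb{Z}^d$, $l\geq0$, with the sources $(I-K_l^0)I_l\zeta$. Let $y$ be the limit of the recursion. We have to prove
\[
\|\partial_1y\|^2\gtrsim n^34^{-n}\quad(d=2),\qquad\qquad\|\partial_1y\|^2\gtrsim4^{-n}\quad(d\geq3).
\]

On the Kuhn triangulation, $A_l^0$ is a multiple of the $(2d+1)$-point Laplacian. Hence $K_l^0$ is the Fourier multiplier $\sigma(2^{-l}\xi)$, where
\[
\sigma(\xi):=\Big(1-\theta+\frac\theta d\sum_{i=1}^d\cos\xi_i\Big)^m\in[-1/3,1].
\]
The hat function $\varphi$ at the origin on level $0$ is a box spline \cite{deBoorHolligRiemenschneider1993}. With $\operatorname{sinc}t:=\sin t/t$,
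\[
\widehat\varphi(\xi)=\operatorname{sinc}\frac{\xi_1+\dots+\xi_d}2\,\prod_{i=1}^d\operatorname{sinc}\frac{\xi_i}2 .
\]
The single source $(I-K_0^0)\varphi$ on level $0$ produces the limit $\psi$ given by
\[
\widehat\psi(\xi)=(1-\sigma(\xi))\,\widehat\varphi(\xi)\prod_{i\geq1}\sigma(2^{-i}\xi).
\]

For $l\leq i$, the interpolant $I_l[\vartheta(2^i\cdot)]$ equals $\vartheta(0)\varphi(2^l\cdot)$. Let $\tilde y\in H^1$ be the limit produced by the sources $(I-K_l^0)I_l\vartheta$ on the levels $l\geq1$. By linearity and scaling,
\[
2^ny=\vartheta(0)\,\Psi+\sum_{i=n'}^n\tilde y(2^i\cdot),\qquad\Psi:=\sum_{l=0}^nc_l\,\psi(2^l\cdot).
\]
Here $c_l=n+1-l$ if $d=2$, and $c_l=1$ if $d\geq3$. The $H^1$ seminorm of the sum over $i$ is $O(n)$ if $d=2$, and $O(2^{-n/2})$ if $d\geq3$. It therefore suffices to show that $\|\partial_1\Psi\|^2\gtrsim n^3$ in the first case and $\|\partial_1\Psi\|^2\gtrsim1$ in the second.

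\emph{The case $d\geq3$.} The function $\widehat\psi$ is positive on a small punctured ball about the origin. On that ball $\widehat\Psi\geq\widehat\psi$, and Plancherel's theorem gives the claim.

\emph{The case $d=2$.} Let $t_s(\xi):=4^s\widehat\psi(2^s\xi)$ for $s\in\mathbb{Z}$, and let $\xi^*:=(2\pi/3,0)$. On the first coordinate axis we have $\sigma>0$ and $\widehat\varphi\geq0$. Hence $t_s(\xi^*)\geq0$ for all $s$, and $c:=t_0(\xi^*)/2>0$. We claim that on a small disc $U$ about $\xi^*$,
\begin{equation}\label{positive}
t_0\geq c,\qquad\sum_{s\in\mathbb{Z}}\max\{-t_s,0\}\leq c/8 .
\end{equation}
Near $\xi^*$, all terms with $s\leq0$ are nonnegative. For $s\geq1$ we have $4^s|\widehat\varphi(2^s\xi)|\lesssim1$, because $\xi_1$ and $\xi_1+\xi_2$ stay away from zero. Also $1-\sigma\leq2(1-|\sigma|)$. A telescoping sum therefore gives, for $s_1\geq1$,
\[
\sum_{s>s_1}|t_s(\xi)|\lesssim\sum_{s>s_1}\big(1-|\sigma(2^s\xi)|\big)\prod_{i=0}^{s-1}|\sigma(2^i\xi)|\leq\prod_{i=0}^{s_1}|\sigma(2^i\xi)| .
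\]
At $\xi^*$, the last product equals $(1-3\theta/4)^{m(s_1+1)}$. We first choose $s_1$ large and then $U$ small. The continuity of this product and of $t_0,\dots,t_{s_1}$ gives \eqref{positive}. We may also assume that the discs $2^lU$ are disjoint.

For $0\leq l\leq n/2$ and $\xi\in U$, \eqref{positive} implies
\[
\widehat\Psi(2^l\xi)=4^{-l}\sum_{s=l-n}^{l}c_{l-s}\,t_s(\xi)\geq4^{-l}\Big(\frac{nc}2-\frac{(n+1)c}8\Big)\geq4^{-l}\,\frac{nc}4 .
\]
Each disc $2^lU$ with $0\leq l\leq n/2$ thus contributes $\gtrsim n^2$ to $\int\xi_1^2|\widehat\Psi|^2$. Hence $\|\partial_1\Psi\|^2\gtrsim n^3$.
\end{proof}

\subsection{Many bumps with a bounded gradient}
The next lemma shows that the factor $W(N)$ of Lemma \ref{lemalias} is attained, and that it survives the smoothing on later levels.

\begin{lemma}\label{lempack}
There is $N_0\geq2$, depending only on $d$, $m$, $\theta$, with the following property. Let $U\subset\Omega$ be a union of dyadic cubes of side $h_k$ with $\operatorname{dist}(U,\partial\Omega)\geq C_*h_k$, and let $p$ be constant on each of these cubes. Let $l\geq k$ and $N\geq N_0$. Then there is a smooth $f$, supported in the interiors of the cubes, such that
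\begin{gather}
I_lf=0,\qquad\|\nabla f\|_\infty\leq4,\qquad\|\nabla^2f\|_\infty\lesssim2^{l+N},\label{pack1}\\
\|\partial_1\Y(pf)\|_\Omega^2\gtrsim W(N)\,\|p\|_U^2 .\label{pack2}
\end{gather}
\end{lemma}
\begin{proof}
Let $s:=n-n'+s_0$ and $P:=\lfloor c_0/E_n\rfloor$. The large integer $s_0$ and the small number $c_0>0$ are fixed below, independently of $n$. Since $Ps+n\lesssim2^{nd}$, for large $N$ we can choose $n\geq n_0$ such that
\[
Ps+n\leq N,\qquad2^{nd}\approx N,\qquad PE_n\approx1 .
\]
For $1\leq\mu\leq P$, let $j_\mu:=l+\mu s$. Let $X_\mu$ be the set of centres of the dyadic cubes of side $2h_{j_\mu}$ in $U$. With independent uniform random signs $\epsilon_{\mu,x}$, define $f_0:=0$ and
\[
f_\mu:=f_{\mu-1}+\sum_{x\in X_\mu}\epsilon_{\mu,x}\,\iota_{\mu,x}\,\zeta_{j_\mu,x},\qquad
\iota_{\mu,x}:=\begin{cases}1,&|\nabla f_{\mu-1}(x)|\leq1,\\0,&\text{otherwise.}\end{cases}
\]

The bumps of one generation have disjoint supports. Thus $\|\nabla^2f_\mu\|_\infty\lesssim2^{n+j_\mu}$. On the support of $\zeta_{j_\mu,x}$, the gradient $\nabla f_{\mu-1}$ varies by at most $C2^{n-n'-s}=C2^{-s_0}$. We fix $s_0$ so that this is at most $1$. Then $|\nabla f_\mu|\leq1+1+2$ on the support of each added bump, and $f_\mu=f_{\mu-1}$ elsewhere. Hence $f:=f_P$ satisfies \eqref{pack1} for every choice of signs.

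The variable $\iota_{\mu,x}$ depends only on the signs of earlier generations. The products $\epsilon_{\mu,x}\iota_{\mu,x}$ are therefore pairwise orthogonal random variables. By Chebyshev's inequality and \eqref{bump},
\[
\mathbb{P}(\iota_{\mu,x}=0)\leq\sum_{\mu'<\mu}\ \sum_{x'\in X_{\mu'}}\gamma\big(|x-x'|/h_{j_{\mu'}}\big)^2 .
\]
Each $x'$ in this sum lies on the grid of width $2h_{j_\mu}$, whereas $x$ is the centre of a cell of that grid. Every point $y$ of the cell thus satisfies $|y-x'|\leq2|x-x'|$. As $\gamma$ is nonincreasing, we can compare the sum over $x$ with an integral. For each cube $q\subset U$ of side $h_k$, only points $x'\in q$ contribute, and we obtain
\[
(2h_{j_\mu})^d\sum_{x\in X_\mu\cap q}\mathbb{P}(\iota_{\mu,x}=0)\leq CPE_n|q|\leq Cc_0|q| .
\]
Here $C$ depends only on $d$. We fix $c_0$ so that $Cc_0\leq1/2$. In expectation, at least half of the bumps of each generation are then present in each cube $q$.

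Using orthogonality once more, together with Lemma \ref{lembump},
\begin{align*}
\mathbb{E}\,\|\partial_1\Y(pf)\|_\Omega^2&=\sum_{\mu}\sum_{x\in X_\mu}\mathbb{P}(\iota_{\mu,x}=1)\,p(x)^2\,\|\partial_1\Y\zeta_{j_\mu,x}\|_\Omega^2\\
&\gtrsim PE_n\,W(2^{nd})\,\|p\|_U^2 .
\end{align*}
Some choice of signs therefore satisfies \eqref{pack2}.
\end{proof}

\subsection{Growth of the condition number}
Let $k_0$ be a level to be fixed shortly. For $F\in C_c^\infty(\Omega)$ with small gradient, consider the surface \eqref{graph} with $f=F$ and the sequence
\[
u^F_{k_0}:=x_1,\qquad u^F_j:=K_ju^F_{j-1}\quad(j>k_0),\qquad u^F:=\lim_{j\to\infty}u^F_j .
\]
Since $F$ is smooth, $\Car_{[k,\infty)}(\osc_jG_j)\to0$ as $k\to\infty$. Hence \eqref{stability} applies with $G_*=I$ on the fine levels, and the limit exists in $H^1$. For $F=0$, the sequence $u_j^0-x_1$ has the sources $-R_j^0A_j^0x_1$. By \eqref{strip} and \eqref{stability}, $|u^0-x_1|_1\lesssim2^{-k_0/2}$. We fix $k_0$ so that $\|\partial_1u^0\|_\Omega>0$.

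\begin{lemma}\label{lemstage}
Assume that \eqref{cond} fails. There are $c_1,C_1,\varepsilon_1>0$, depending only on $d$, $m$, $\theta$, with the following property. Let $0<\varepsilon\leq\varepsilon_1$, let $F\in C_c^\infty(\Omega)$ satisfy $\|\nabla F\|_\infty<\varepsilon$, and suppose that $u:=u^F$ is not constant. For every sufficiently large $k$ there is a finite sum
\begin{equation}\label{stageform}
f=\sum_\nu\alpha_\nu f_\nu,\qquad|\alpha_\nu|\leq2^{-\nu},\quad N_\nu\geq N_0,\quad\I_\nu\subset(k,\infty),
\end{equation}
where $f_\nu\in C_c^\infty(\Omega)$ satisfies \eqref{pack1} with $\{l+1,\dots,l+N\}=\I_\nu$, such that $\|\nabla(F+f)\|_\infty<\varepsilon$ and $v:=u^{F+f}$ satisfies
\begin{equation}\label{gain}
\begin{aligned}
\|\partial_1(v-u)\|_\Omega&\geq c_1\varepsilon\|\partial_1u\|_\Omega-C_1\varepsilon^2|u|_1,\\
|v-u|_1&\leq C_1\varepsilon\|\partial_1u\|_\Omega+C_1\varepsilon^2|u|_1 .
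\end{aligned}
\end{equation}
Moreover, $v\rightharpoonup u$ weakly in $H^1(\M_0)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
\emph{Step 1: choice of $f$.} Fix a level $i$ and a function $z\in V_i$ with $|u-z|_1\leq\varepsilon^2|u|_1$, and let $p:=\partial_1z$ on $\Omega$. Let $U$ be the union of the dyadic cubes of side $h_k$ in $\Omega$ whose distance from $\Sigma_i$ is at least $C_*h_k$. For large $k$,
\[
\|p\|_U\geq\tfrac12\|p\|_\Omega,\qquad|u_k^F-z|_1\leq2\varepsilon^2|u|_1 .
\]

By Lemma \ref{lemseries}, the series $\sum4^{-\nu}W(N_\nu)$ diverges. It still diverges when restricted to $N_\nu\geq N_0$ and $\I_\nu\subset(k,\infty)$. We can thus choose finitely many such $\nu$, and numbers $|\alpha_\nu|\leq2^{-\nu}$, with
\[
\sum_\nu\alpha_\nu^2W(N_\nu)=\varepsilon^2 .
\]
Let $f_\nu$ be given by Lemma \ref{lempack} for $U$, $p$ and $\I_\nu$. Define $f$ by \eqref{stageform} and let $g:=pf\in C_c^\infty(\Omega)$. By the parallelogram law, the signs of the $\alpha_\nu$ can be chosen so that $y:=\Y g$ satisfies
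\begin{equation}\label{ylower}
\|\partial_1y\|_\Omega^2\geq\sum_\nu\alpha_\nu^2\|\partial_1\Y(pf_\nu)\|^2_\Omega\gtrsim\varepsilon^2\|p\|_\Omega^2 .
\end{equation}

We have $I_kf=0$ and $\|\nabla f\|_\infty\lesssim\omega_k$, so $\|\nabla(F+f)\|_\infty<\varepsilon$ for large $k$. The function $\osc_j\nabla I_jf_\nu$ vanishes for $j<\min\I_\nu$. It is controlled by Lemma \ref{lemalias} for $j\in\I_\nu$, and it is $O(2^{\max\I_\nu-j})$ for $j>\max\I_\nu$. The intervals $\I_\nu$ are disjoint, so Young's convolution inequality gives
\begin{equation}\label{fcarleson}
\Car_{[k,\infty)}(\osc_j\nabla I_jf)\lesssim\sum_\nu\alpha_\nu^2\big(W(N_\nu)+1\big)\lesssim\varepsilon^2 .
\end{equation}
Since $p$ is locally constant within distance $C_*h_k$ of $U$, we have $\|A_j^0I_jg\|_{j'}\lesssim\|p\osc_j\nabla I_jf\|$. Let $(y_j)$ be the sequence \eqref{response}. Then $y_k=0$, and \eqref{fcarleson} and \eqref{stability} yield
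\begin{equation}\label{yupper}
|y|_1^2\lesssim S\big((y_j)_{j\geq k}\big)^2\lesssim\sum_{j>k}\|A_j^0I_jg\|_{j'}^2\lesssim\varepsilon^2\|p\|_\Omega^2 .
\end{equation}

\emph{Step 2: linearization.} From now on, $G_j$, $A_j$, $R_j$, $K_j$ belong to the surface defined by $F+f$. With $q:=\nabla I_j(F+f)$, the metric on $\Omega$ is $I+e_1q^\top+qe_1^\top+2qq^\top$. Hence
\[
H_j:=G_j-I=\mathcal{L}(q)+\mathcal{Q}(q),\qquad\mathcal{L}(q):=q_1I-e_1q^\top-qe_1^\top,
\]
where $\mathcal{Q}$ is smooth and vanishes to second order at $q=0$. Outside $\Omega$ we have $H_j=0$. By \eqref{fcarleson} and the smoothness of $F$, $[H]_{[k,\infty)}\lesssim\varepsilon$ for large $k$. Thus \eqref{stability} applies if $\varepsilon_1$ is small.

Let $\tilde H_j:=H_j-\mathcal{L}(\nabla I_jf)$. Then $\|\tilde H_j\|_\infty\lesssim1$ and
\[
\osc_j\tilde H_j\lesssim h_j\|\nabla^2F\|_\infty+\varepsilon\osc_j\nabla I_jf .
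\]
By \eqref{product}, \eqref{strip} and \eqref{fcarleson}, we obtain for large $k$
\begin{equation}\label{small}
\sum_{j>k}\big(\|A_j^0z\|_{j'}^2+\|\D_j(\tilde H_j\nabla z)\|_{j'}^2\big)\lesssim\varepsilon^4|u|_1^2 .
\end{equation}

On each $\tau\in\T_i$ in $\Omega$, the vector $\nabla z$ is constant and $I_jf$ has compact support. Integration by parts gives, for every $\phi\in H^1(\tau)$,
\[
\int_\tau\Big(\partial_1(I_jf)\,\nabla z\cdot\nabla\phi-\big(\nabla z\cdot\nabla I_jf\big)\,\partial_1\phi\Big)=0 .
\]
Only the last term of $\mathcal{L}$ remains, so that
\begin{equation}\label{null}
\D_j\big(\mathcal{L}(\nabla I_jf)\nabla z\big)=-A_j^0I_jg .
\end{equation}

\emph{Step 3: the error.} We show that $\tilde v_j:=z+y_j$ nearly satisfies the recursion for $u_j^{F+f}$. Let $r_j:=A_j^0(y_{j-1}-I_jg)$, so that $y_j-y_{j-1}=-R_j^0r_j$. By \eqref{null},
\begin{align*}
w_j&:=\tilde v_j-K_j\tilde v_{j-1}\\
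&\phantom{:}=(R_j-R_j^0)r_j+R_j\big(A_j^0z+\D_j(\tilde H_j\nabla z)+\D_j(H_j\nabla y_{j-1})\big).
\end{align*}
The Jacobi smoother is a polynomial in $A_j$ and the inverse of its diagonal. Hence $\|(R_j-R_j^0)r_j\|_j\lesssim\varepsilon\|r_j\|_{j'}$. We apply \eqref{para} to $(y_j)$, once with the identity tensor and once with $H_j$. By \eqref{yupper},
\[
\sum_{j>k}\|r_j\|_{j'}^2\lesssim\varepsilon^2|u|_1^2,\qquad\sum_{j>k}\|\D_j(H_j\nabla y_{j-1})\|_{j'}^2\lesssim\varepsilon^4|u|_1^2 .
\]
Together with \eqref{small}, this gives $\sum_{j>k}\|w_j\|_j^2\lesssim\varepsilon^4|u|_1^2$.

Since $I_kf=0$, we have $u_k^{F+f}=u_k^F$. Applying \eqref{stability} and \eqref{maximal} to $\tilde v_j-u_j^{F+f}$ gives $|v-z-y|_1\lesssim\varepsilon^2|u|_1$. Therefore
\[
|v-u-y|_1\lesssim\varepsilon^2|u|_1 .
\]
Now \eqref{gain} follows from \eqref{ylower}, \eqref{yupper} and $\|p-\partial_1u\|_\Omega\leq\varepsilon^2|u|_1$.

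Finally, \eqref{stability} applied to $(u_j^{F+f})_{j\geq k}$ shows that $|v|_1\lesssim|u|_1$ and $\|v-u_k^F\|\lesssim h_k|u|_1$. Since $u_k^F\to u$, the weak convergence follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmnec}]
Write $X(u):=\|\partial_1u\|_\Omega^2$. Choose $\Lambda\geq(4C_1/c_1)^2$ with $|u^0|_1^2<\Lambda X(u^0)$. Then choose $\varepsilon\leq\varepsilon_1$ so small that
\[
\varepsilon\sqrt\Lambda\leq\min\{1,\ c_1/(2C_1)\}.
\]
Suppose that $\|\nabla F\|_\infty<\varepsilon$ and that $u=u^F$ satisfies $|u|_1^2<\Lambda X(u)$. Lemma \ref{lemstage} gives
\[
X(v-u)\geq\tfrac14c_1^2\varepsilon^2X(u),\qquad|v-u|_1^2\leq4C_1^2\varepsilon^2X(u)\leq\Lambda X(v-u).
\]
By the weak convergence, as $k\to\infty$,
\[
X(v)=X(u)+X(v-u)+o(1),\qquad|v|_1^2=|u|_1^2+|v-u|_1^2+o(1).
\]
For large $k$ we therefore have
\[
|v|_1^2<\Lambda X(v),\qquad X(v)\geq\big(1+\tfrac15c_1^2\varepsilon^2\big)X(u).
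\]

Starting from $F_0=0$, we repeat this step and obtain $F_1,F_2,\dots$ with $X(u^{F_s})\to\infty$. After step $s$, choose a level $J_s\geq k_0$, beyond all intervals $\I_\nu$ used so far, such that $|u^{F_s}_{J_s}|_1^2\geq X(u^{F_s})-1$. All later steps use $k\geq J_s$, and the first step uses $k\geq k_0$. The limit
\[
f:=\lim_{s\to\infty}F_s=\sum_{\nu\in\mathcal{S}}\alpha_\nu f_\nu
\]
exists in $C^1$, where $\mathcal{S}$ is the set of indices used. It satisfies $\|\nabla f\|_\infty\leq\varepsilon$, $I_{k_0}f=0$, and $I_jf=I_jF_s$ for $j\leq J_s$.

We next check the modulus of continuity. Let $x,x'\in\Omega$ with $h_{j+1}<|x-x'|\leq h_j$ and $j\in\I_\mu$. By \eqref{pack1},
\[
|\nabla f(x)-\nabla f(x')|\lesssim\sum_{\nu\geq\mu}2^{-\nu}+\sum_{\nu\in\mathcal{S},\ \nu<\mu}2^{-\nu}\,2^{\max\I_\nu-j}.
\]
Every interval between $\I_\nu$ and $\I_\mu$ contains at least one level, and those with index in $\mathcal{S}$ contain at least two. Thus
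\[
j-\max\I_\nu\geq\mu-\nu+\#\big(\mathcal{S}\cap(\nu,\mu)\big).
\]
Both sums are therefore $\lesssim2^{-\mu}\lesssim\omega(|x-x'|)$. Distances larger than $1/2$ are covered by the bound on $\nabla f$. Hence the map \eqref{graph} satisfies \textbf{A1} and \textbf{A2}.

For this surface, \eqref{identity} gives $b_{J_s}(u^{F_s}_{J_s})\leq b_{k_0}(x_1)$, and the right side does not depend on $s$. Since $\lambda_{J_s}^{\min}\leq1$ by Lemma \ref{lemid},
\[
\kappa(B_{J_s}A_{J_s})\geq\lambda^{\max}_{J_s}\geq\frac{a_{J_s}(u^{F_s}_{J_s})}{b_{k_0}(x_1)}\longrightarrow\infty .
\]
This completes the proof.
\end{proof}

\begin{remark}
The maps $\Phi_j$ in this example are bi-Lipschitz with constants as close to $1$ as we wish. The auxiliary space preconditioner of \cite{Li2020} is therefore uniform on the same meshes. So is the averaged V-cycle of Theorem \ref{thmavg}.
\end{remark}

\section{Concluding remarks}\label{secconclusion}
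For uniform refinement and a fixed damped Jacobi smoother, the rediscretized V-cycle is a uniform preconditioner on all surfaces satisfying \textbf{A1} and \textbf{A2} exactly when \eqref{cond} holds. This characterizes classes of surfaces. An individual surface of lower regularity may still behave well, and Theorem \ref{thmpert} gives a sufficient condition in terms of its meshes. By Theorem \ref{thmsuff}(iii), the growth in the counterexample is slower than every power of $1/h_J$, so it should not be expected to be visible with a practical number of levels.

Several questions remain open. For Gauss--Seidel smoothing we proved only sufficiency, since Lemma \ref{lembump} uses the Fourier symbol of the Jacobi method. We did not treat adaptively refined meshes. Finally, \textbf{A1} requires the creases of the surface to follow the edges of the initial mesh, and we do not know for which unresolved creases the rediscretized cycle stays uniform.

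\begin{thebibliography}{99}
\bibitem{AksoyluKhodakovskySchroder2005} B.~Aksoylu, A.~Khodakovsky, and P.~Schr\"oder, \emph{Multilevel solvers for unstructured surface meshes}, SIAM J. Sci. Comput., 26 (2005), pp.~1146--1165.
\bibitem{Bey2000} J.~Bey, \emph{Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes}, Numer. Math., 85 (2000), pp.~1--29.
\bibitem{BonitoPasciak2012} A.~Bonito and J.~E. Pasciak, \emph{Convergence analysis of variational and non-variational multigrid algorithms for the Laplace--Beltrami operator}, Math. Comp., 81 (2012), pp.~1263--1288.
\bibitem{deBoorHolligRiemenschneider1993} C.~de Boor, K.~H\"ollig, and S.~Riemenschneider, \emph{Box Splines}, Springer, New York, 1993.
\bibitem{BornemannYserentant1993} F.~Bornemann and H.~Yserentant, \emph{A basic norm equivalence for the theory of multilevel methods}, Numer. Math., 64 (1993), pp.~455--476.
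\bibitem{BrambleGoldsteinPasciak1994} J.~H. Bramble, C.~I. Goldstein, and J.~E. Pasciak, \emph{Analysis of V-cycle multigrid algorithms for forms defined by numerical quadrature}, SIAM J. Sci. Comput., 15 (1994), pp.~566--576.
\bibitem{BramblePasciakXu1991} J.~H. Bramble, J.~E. Pasciak, and J.~Xu, \emph{The analysis of multigrid algorithms with nonnested spaces or noninherited quadratic forms}, Math. Comp., 56 (1991), pp.~1--34.
\bibitem{DavidSemmes1991} G.~David and S.~Semmes, \emph{Singular integrals and rectifiable sets in $\mathbb{R}^n$}, Ast\'erisque, 193 (1991).
\bibitem{Dorronsoro1985} J.~R. Dorronsoro, \emph{A characterization of potential spaces}, Proc. Amer. Math. Soc., 95 (1985), pp.~21--31.
\bibitem{DuanGaoTanZhang2007} H.-Y. Duan, S.-Q. Gao, R.~C.~E. Tan, and S.~Zhang, \emph{A generalized BPX multigrid framework covering nonnested V-cycle methods}, Math. Comp., 76 (2007), pp.~137--152.
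\bibitem{DziukElliott2013} G.~Dziuk and C.~M. Elliott, \emph{Finite element methods for surface PDEs}, Acta Numer., 22 (2013), pp.~289--396.
\bibitem{FeffermanKenigPipher1991} R.~A. Fefferman, C.~E. Kenig, and J.~Pipher, \emph{The theory of weights and the Dirichlet problem for elliptic equations}, Ann. of Math., 134 (1991), pp.~65--124.
\bibitem{Jones1990} P.~W. Jones, \emph{Rectifiable sets and the traveling salesman problem}, Invent. Math., 102 (1990), pp.~1--15.
\bibitem{KornhuberYserentant2008} R.~Kornhuber and H.~Yserentant, \emph{Multigrid methods for discrete elliptic problems on triangular surfaces}, Comput. Vis. Sci., 11 (2008), pp.~251--257.
\bibitem{Li2020} Y.~Li, \emph{Fast auxiliary space preconditioners on surfaces}, arXiv:2011.13502, 2020.
\bibitem{MaesKunothBultheel2007} J.~Maes, A.~Kunoth, and A.~Bultheel, \emph{BPX-type preconditioners for second and fourth order elliptic problems on the sphere}, SIAM J. Numer. Anal., 45 (2007), pp.~206--222.
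\bibitem{Nepomnyaschikh1992} S.~V. Nepomnyaschikh, \emph{Decomposition and fictitious domains methods for elliptic boundary value problems}, in Fifth International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1992, pp.~62--72.
\bibitem{Oswald1994} P.~Oswald, \emph{Multilevel Finite Element Approximation}, Teubner, Stuttgart, 1994.
\bibitem{Wong2026} M.~H. Wong, \emph{The symmetric V-cycle can diverge under the multigrid axioms for cell-centred discretisations}, arXiv:2607.23391, 2026.
\bibitem{Xu1996} J.~Xu, \emph{The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids}, Computing, 56 (1996), pp.~215--235.
\bibitem{XuZikatanov2002} J.~Xu and L.~Zikatanov, \emph{The method of alternating projections and the method of subspace corrections in Hilbert space}, J. Amer. Math. Soc., 15 (2002), pp.~573--597.
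\bibitem{Yserentant1986} H.~Yserentant, \emph{On the multi-level splitting of finite element spaces}, Numer. Math., 49 (1986), pp.~379--412.
\end{thebibliography}

\end{document}
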